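# Rumor Source Detection with Multiple Observations on Regular Trees: A Short Proof from One Edge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single source starts $k$ independent susceptible-infectious (SI) spreadings on an infinite $\delta$-regular tree, and one snapshot of each is observed. For $\delta\ge3$, Wang, Dong, Zhang and Tan found the limiting probability that the maximum likelihood detector identifies the source as the snapshots grow. They also showed that this limit tends to one as $k$ grows and, for $k\ge2$, as $\delta$ grows. We give a short, self-contained proof of their theorem. Starting the spreading from an edge expresses the exact error probability as the mean of one continuous function of $k$ symmetric Pólya urns. The theorem then follows from the law of large numbers and the inequality $\min\{a,b\}\le\sqrt{ab}$. The same identity gives monotonicity in the snapshot sizes by Jensen's inequality. A separate argument, not needed for the limit theorem, proves monotonicity in the degree and repairs a step of the original proof.

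**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems

**Keywords:** Maximum likelihood detection, multiple observations, Pólya's urn, regular trees, rumor spreading

## 1. INTRODUCTION

One large snapshot of a rumor says only so much about where it began. On a regular tree, the maximum likelihood (ML) detector then succeeds with limiting probability at most $1-\ln2\approx0.307$, whatever the degree [2, 3]. Wang, Dong, Zhang and Tan [1] discovered that a second, independent snapshot removes this barrier. Their main result, Theorem 4 of [1], gives the limiting detection probability for every degree $\delta\ge3$ and every number of snapshots. This paper derives it from a single exact identity.

### 1.1 Related Works

Shah and Zaman [2, 3] introduced the problem. They observed that all infection orders of a given length on a regular tree are equally likely, and computed the likelihood ratio of adjacent nodes from a product formula for the rumor centrality. Dong, Zhang and Tan [4] used Pólya's urn to treat one snapshot of finite size, including monotonicity in the size and the degree. Urns on the two sides of an edge appear in the work of Khim and Loh [5]. Crane and Xu [6] base root inference on the uniform distribution over infection orders. Rácz and Richey [7] obtain an exponential error bound in $k$ for a different model, adaptive diffusion.

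The closest work is [1] itself. A journal version is [8]. All our comparisons refer to [1], which contains the only proof we have seen. That proof has four parts:

- It characterizes the maximizers of the union rumor centrality.
- It passes to the limit through lemmas on empty subtrees and on strict and non-strict error events.
- It estimates a multiple integral for $\delta=3$.
- It transfers the estimate to larger degrees by a monotonicity theorem.

We keep one idea from that proof: at most one neighbor of the source can match or beat it. We reprove this in Lemma 2. Our estimate of the error of a two-point test is the classical Bhattacharyya bound [9].

### 1.2 Our Contributions

All results concern independent SI snapshots on an infinite regular tree.

(1) We express the exact error probability through a continuous function that is concave in each variable (Proposition 1). The derivation needs no formula for the rumor centrality. Ties and empty subtrees are absorbed in the identity, so they play no role in the limit.

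(2) We deduce the main theorem of [1] (Theorem 1). One inequality handles both large $k$ and, for $k\ge2$, large $\delta$. No monotonicity theorem is used. The complete proof is in Sections 4.1–4.3.

(3) We also prove the monotonicity theorem of [1] (Theorem 2). For snapshot sizes, one use of Jensen's inequality replaces a four-case analysis. For the degree, our argument is longer than the termwise comparison in [1], but that comparison is false in general.

### 1.3 Organization

Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. Section 5 concludes. The appendix proves two lemmas that are used only for monotonicity in the degree.

## 2. MODEL AND PRELIMINARIES

### 2.1 Rumor Spreading Model

The network is the infinite tree in which every node has degree $\delta\ge2$. Initially only the source $s$ is infected. The rumor crosses edges after independent exponential times of rate one, and infected nodes stay infected. By memorylessness, each newly infected node is uniform among the uninfected neighbors of the infected set.

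A *snapshot of size $n$* is the set of the first $n$ infected nodes. We write $\mathbf P_v$ for its law when the source is $v$.

### 2.2 ML Rumor Source Detector

We observe independent snapshots $G_1,\dots,G_k$ of sizes $n_1,\dots,n_k\ge1$, all with source $s$. The detector maximizes
$$L(v)=\prod_{j=1}^k\mathbf P_v(G_j),$$
breaking ties uniformly as in [1]. The likelihood is positive exactly on the connected set $G_1\cap\dots\cap G_k$. Let $P_{\rm c}$ be the probability that the detector returns $s$.

### 2.3 The Symmetric Urn

Put $m=\delta-2$. An urn starts with one red and one blue ball, and each drawn ball is returned with $m$ more of its color. The probability of a sequence of colors depends only on how many are red, so the draws are exchangeable. The number $X$ of red draws among the first $n$ has law
$$q_n(x)=\binom nx\frac{\prod_{i=0}^{x-1}(1+im)\prod_{i=0}^{n-x-1}(1+im)}{\prod_{i=0}^{n-1}(2+im)}.\tag{1}$$

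For $\delta\ge3$, put $\alpha=1/(\delta-2)$ and let $\Theta$ have the $\mathrm{Beta}(\alpha,\alpha)$ law. The fraction in (1) equals $\mathbb E[\Theta^x(1-\Theta)^{n-x}]$. Thus $X$ is a binomial variable with random parameter $\Theta$. By the law of large numbers, $X/n\to\Theta$ in distribution.

## 3. DETECTION PERFORMANCE FOR REGULAR TREES

For $y\in[0,1]^k$, define
$$f_k(y)=\min\Big\{\prod_{j=1}^k2y_j,\ \prod_{j=1}^k2(1-y_j)\Big\}.$$

**PROPOSITION 1.** *Let $\delta\ge2$ and $k\ge1$, and let $X_1,\dots,X_k$ be independent with laws $q_{n_1},\dots,q_{n_k}$. Then*
$$1-P_{\rm c}=\frac\delta2\,\mathbb E f_k\Big(\frac{X_1}{n_1},\dots,\frac{X_k}{n_k}\Big).\tag{2}$$

The next statement is Theorem 4 of [1], with an added error bound for every $\delta\ge3$. We write $B$ for the Beta function.

**THEOREM 1.** *Let $\delta\ge3$, $k\ge1$, $\alpha=\frac1{\delta-2}$ and $\beta=\frac{\delta-1}{\delta-2}$.*

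*(1) We have*
$$\lim_{n_1,\dots,n_k\to\infty}P_{\rm c}=\phi_k(\delta):=1-\delta\big(1-\varphi_k(\alpha,\beta)\big),\tag{3}$$
*where*
$$\varphi_k(\alpha,\beta)=\int_{\{x\in(0,1)^k:\ \prod_j\frac{x_j}{1-x_j}\le1\}}\ \prod_{j=1}^k\frac{x_j^{\alpha-1}(1-x_j)^{\beta-1}}{B(\alpha,\beta)}\,\mathrm dx .$$
*Moreover, there is $\rho_\delta<1$ with $\rho_\delta\le2\pi/(\delta-2)$ such that*
$$1-\phi_k(\delta)\le\frac\delta2\,\rho_\delta^{\,k}\qquad\text{for all }k\ge1.\tag{4}$$
*Hence $\phi_k(\delta)\to1$ exponentially as $k\to\infty$, and $\phi_k(\delta)\to1$ as $\delta\to\infty$ for each $k\ge2$.*

*(2) For $\delta=3$,*
$$\phi_k(3)=1-3\cdot2^{k-2}\int_{[0,1]^{k-1}}\frac{\prod_{j<k}x_j(1-x_j)}{\prod_{j<k}x_j+\prod_{j<k}(1-x_j)}\,\mathrm dx .\tag{5}$$
*This is strictly increasing in $k$, and*
$$1-\frac34\Big(\frac\pi4\Big)^{k-1}\le\phi_k(3)<1,\tag{6}$$
*where the first inequality is strict for $k\ge2$.*

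**Remark:** The two restrictions to $k\ge2$ are not printed in [1], but both are necessary. For $k=1$ we have $\phi_1(\delta)\to1-\ln2$ [3, 4], and $\phi_1(3)=1/4$ equals the lower bound in (6). For $k=2$, formula (5) gives $\phi_2(3)=1/2$.

The last statement is Theorem 3 of [1].

**THEOREM 2.** *Let $\delta\ge2$ and $k\ge1$.*

*(1) $P_{\rm c}$ is non-increasing in each $n_j$. In particular $P_{\rm c}\ge\phi_k(\delta)$ for $\delta\ge3$. So for $k\ge2$, $P_{\rm c}\to1$ as $\delta\to\infty$, uniformly in the snapshot sizes.*

*(2) $P_{\rm c}$ is non-decreasing in $\delta$. It is strictly increasing if $k\ge2$ and all $n_j\ge2$.*

**Remark:** If some $n_j=1$, then $P_{\rm c}=1$ for every $\delta$.

Section 8.4 of [1] argues that $\delta$ times the probability of each error configuration in one branch decreases with $\delta$. For a counterexample, take $k=2$ and $n_1=n_2=7$, with $6$ and $1$ infected nodes in that branch. By Lemma 1 below, the quantity is $\frac{24}{49}\,\delta\,q_7(1)^2$. Here $q_7(1)$ is $1/8$ for $\delta=3$ and $231/2048$ for $\delta=4$. So $\delta\,q_7(1)^2$ rises from about $0.047$ to about $0.051$.

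## 4. PROOFS

### 4.1 Lemmas

Deleting an edge $uv$ splits the tree into the *side of $u$* and the *side of $v$*.

**LEMMA 1.** *Fix an edge $uv$ and a size $n$, and put $\mathbf Q=\frac12(\mathbf P_u+\mathbf P_v)$. For a connected set $G$ of $n$ nodes containing $u$ or $v$, let $y$ be the fraction of $G$ on the side of $u$. Then*
$$\mathbf P_u(G)=2y\,\mathbf Q(G),\qquad\mathbf P_v(G)=2(1-y)\,\mathbf Q(G).\tag{7}$$
*Under $\mathbf Q$, the count $ny$ has law $q_n$.*

*Proof.* Start with no infected node, and call $u$ and $v$ *exposed*. At each step, infect a uniformly chosen exposed node. It ceases to be exposed, and its uninfected neighbors become exposed. The first step picks $u$ or $v$ fairly, and the later steps are SI spreading from that node. So the first $n$ infected nodes have law $\mathbf Q$.

A side with $x\ge0$ infected nodes has $1+xm$ exposed nodes. Hence the successive sides of infection are the draws of the symmetric urn, and $ny$ has law $q_n$.

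For the same reason, every possible infection order of length $n$ has probability $\prod_{i<n}(2+im)^{-1}$. The orders producing $G$ are all the interleavings of a possible order on the side of $u$ with one on the side of $v$. For each such pair of orders, a fraction $y$ of the interleavings begins on the side of $u$, that is, with $u$. Thus $\frac12\mathbf P_u(G)=y\,\mathbf Q(G)$, and (7) follows. ∎

**LEMMA 2.** *If $L(v)>0$ and $u,w$ are distinct neighbors of $v$, then $L(u)L(w)<L(v)^2$.*

*Proof.* Let $y_j$ and $y_j'$ be the fractions of $G_j$ in the branches at $v$ that contain $u$ and $w$, respectively. Since $v\in G_j$, we have $y_j+y_j'<1$. Equivalently, $y_jy_j'<(1-y_j)(1-y_j')$. By (7),
$$\frac{L(u)L(w)}{L(v)^2}=\prod_{j=1}^k\frac{y_jy_j'}{(1-y_j)(1-y_j')}<1.\qquad∎$$

### 4.2 Proposition 1

By Lemma 2, at most one neighbor $u$ of $s$ has $L(u)\ge L(s)$. The lemma also shows that successive likelihood ratios strictly decrease along any path from $s$ within $\bigcap_jG_j$. So if a neighbor $u$ has $L(u)\le L(s)$, every node beyond $u$ has likelihood less than $L(s)$.

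The detector therefore fails if a neighbor beats $s$, fails with probability $\frac12$ if a neighbor ties with $s$, and succeeds otherwise. The $\delta$ neighbors contribute disjoint events and are symmetric. Fixing one neighbor $u$ and summing over the snapshots gives
$$1-P_{\rm c}=\delta\sum_{G_1,\dots,G_k}L(s)\Big(\mathbf 1\{L(u)>L(s)\}+\tfrac12\mathbf 1\{L(u)=L(s)\}\Big).$$

An automorphism of the tree exchanges $s$ and $u$, so this formula also holds with their roles exchanged. Averaging the two formulas and applying (7) to the edge $us$, we get
$$1-P_{\rm c}=\frac\delta2\sum_{G_1,\dots,G_k}\min\{L(u),L(s)\}=\frac\delta2\sum_{G_1,\dots,G_k}f_k(y_1,\dots,y_k)\prod_{j=1}^k\mathbf Q(G_j),$$
where $y_j$ is the fraction of $G_j$ on the side of $u$. By the last assertion of Lemma 1, this is (2). ∎

### 4.3 Theorem 1

**a. Theorem 1(1)**

Let $\Theta_1,\dots,\Theta_k$ be independent copies of $\Theta$. Since $f_k$ is bounded and continuous, (2) gives
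$$\lim_{n_1,\dots,n_k\to\infty}(1-P_{\rm c})=\frac\delta2\,\mathbb Ef_k(\Theta_1,\dots,\Theta_k).\tag{8}$$
The two products in $f_k$ differ almost surely, and reflecting all the $\Theta_j$ about $\frac12$ exchanges them. So the right side of (8) equals
$$\delta\,\mathbb E\Big[\mathbf 1\Big\{\prod_j\Theta_j>\prod_j(1-\Theta_j)\Big\}\prod_j2(1-\Theta_j)\Big].$$
Multiplying the $\mathrm{Beta}(\alpha,\alpha)$ density by $2(1-x)$ gives the $\mathrm{Beta}(\alpha,\alpha+1)$ density, and $\alpha+1=\beta$. This proves (3).

Bounding the minimum in (8) by the geometric mean gives (4), with
$$\rho_\delta=\mathbb E\,2\sqrt{\Theta(1-\Theta)}=\frac{2B(\alpha+\frac12,\alpha+\frac12)}{B(\alpha,\alpha)}.$$
The first expression shows that $\rho_\delta<1$. In the second, the numerator is at most $2B(\frac12,\frac12)=2\pi$. Since $\alpha\le1$, the denominator is at least $\int_0^1x^{\alpha-1}\mathrm dx=\delta-2$. Hence $\rho_\delta\le2\pi/(\delta-2)$.

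**b. Theorem 1(2)**

For $\delta=3$, the $\Theta_j$ are uniform on $[0,1]$. Put $A=\prod_{j<k}2\Theta_j$ and $C=\prod_{j<k}2(1-\Theta_j)$. The region under $x\mapsto\min\{2Ax,\,2C(1-x)\}$ on $[0,1]$ is a triangle of base $1$ and height $2AC/(A+C)$. Integrating out $\Theta_k$ in (8) therefore gives
$$1-\phi_k(3)=\frac32\,\mathbb E\,\frac{AC}{A+C},$$
which is (5). Almost surely,
$$0<\frac{AC}{A+C}<\min\{A,C\}\qquad\text{and}\qquad\frac{AC}{A+C}\le\frac12\sqrt{AC},$$
and the last inequality is strict for $k\ge2$.

For $k\ge2$ we have $\min\{A,C\}=f_{k-1}(\Theta_1,\dots,\Theta_{k-1})$, so $\phi_k(3)>\phi_{k-1}(3)$ by (8). Finally, $\mathbb E\sqrt{AC}=(\pi/4)^{k-1}$, which gives (6). ∎

This completes the proof of the main theorem.

### 4.4 Theorem 2

**a. Theorem 2(1)**

Let $X$ and $X'$ count the red draws among the first $n$ and $n+1$ draws of one urn. By exchangeability, $\mathbb E[X/n\mid X']=X'/(n+1)$. In each variable, $f_k$ is a minimum of two affine functions and hence concave. By Jensen's inequality, (2) does not decrease when $n_j$ is replaced by $n_j+1$. The remaining assertions follow from (3) and (4).

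**b. Theorem 2(2)**

For $z\in\{0,1\}^k$, let $\bar z$ be its complement. For $p\in[0,1]^k$, put
$$\mu_p(z)=\prod_jp_j^{z_j}(1-p_j)^{1-z_j},\qquad e(p)=\frac12\sum_z\min\{\mu_p(z),\mu_p(\bar z)\}.$$
Let $D_j=\min\{X_j,n_j-X_j\}$. For integers $0\le d_j\le n_j/2$, let $F(d)=e(d_1/n_1,\dots,d_k/n_k)$. Each $q_n$ is symmetric, so averaging (2) over the reflections $X_j\mapsto n_j-X_j$ gives
$$1-P_{\rm c}=\delta\,\mathbb EF(D_1,\dots,D_k).\tag{9}$$

In each variable, $e$ is concave and symmetric about $\frac12$. Hence $F$ is concave and non-decreasing in each variable. It vanishes exactly when some $d_j=0$.

We use (1) to extend (9) to all real $\delta\ge2$. Let $\nabla_j$ denote the backward difference in $d_j$, and read $d_j\nabla_jF(d)$ as zero when $d_j=0$. The next two lemmas are proved in the appendix.

**LEMMA 3.** *For every $d$ in the domain of $F$, we have $F(d)\le\sum_jd_j\nabla_jF(d)$.*

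**LEMMA 4.** *Let $X$ have law $q_n$ and let $D=\min\{X,n-X\}$. If $\psi$ is concave and non-decreasing on $\{0,\dots,\lfloor n/2\rfloor\}$, then for real $\delta\ge2$,*
$$-\delta\,\partial_\delta\,\mathbb E\psi(D)\ge\mathbb E\big[D\,\nabla\psi(D)\big].$$

Apply the product rule, then Lemma 4 in each variable, and then Lemma 3:
$$-\delta\,\partial_\delta\,\mathbb EF\ \ge\ \sum_j\mathbb E[D_j\nabla_jF]\ \ge\ \mathbb EF .$$
Thus the derivative of (9) in $\delta$ is at most zero.

If $k\ge2$ and all $n_j\ge2$, the point $d=(1,\dots,1)$ has positive probability. At that point $\sum_jd_j\nabla_jF=kF>F$, so the derivative is negative. ∎

## 5. CONCLUSION

For independent SI snapshots on a regular tree, the error of ML source detection is exactly $\delta$ times the error of the optimal test between two equally likely adjacent sources. That test is governed by one symmetric urn per snapshot. The limit theorem of [1] and monotonicity in the snapshot sizes follow directly, and monotonicity in the degree follows with two more lemmas. The argument uses both the symmetry of the tree and the memoryless spreading times, and does not address general graphs.

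## APPENDIX

### Proof of Lemma 3

We use the Efron–Stein inequality [10, Theorem 3.1]. For a bounded function $g$ of independent variables $Z_1,\dots,Z_k$, it states that
$$\operatorname{Var}g\le\sum_j\mathbb E\operatorname{Var}(g\mid Z_i,\ i\ne j).$$
The case we need goes back to Moore and Shannon [11].

If some $d_j=0$, then $F(d)=0$ and the claim is immediate. Otherwise put $p_j=d_j/n_j\in(0,\frac12]$ and $\varepsilon=e(p)$.

If $U\subset\{0,1\}^k$ contains exactly one point of each pair $\{z,\bar z\}$, then $\mu_r(U)\ge e(r)$ for every $r\in[0,1]^k$. The choice $U=\{z:z_j=1\}$ shows that $\varepsilon\le p_j$.

Now let $U$ contain the point of each pair that is less likely under $\mu_p$, taking the one with $z_1=1$ in a tie. The function
$$\log\frac{\mu_p(\bar z)}{\mu_p(z)}=\sum_j(2z_j-1)\log\frac{1-p_j}{p_j}$$
is non-decreasing in $z$, so $U$ is an increasing event.

The function $h(r)=\mu_r(U)$ is affine in each variable, with $h\ge e$ and $h(p)=\varepsilon$. Because $U$ is increasing, $I_j=\partial_jh(p)$ is the $\mu_p$-probability that flipping coordinate $j$ changes membership in $U$. The Efron–Stein inequality for $\mathbf 1_U$ gives
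$$\varepsilon(1-\varepsilon)\le\sum_jp_j(1-p_j)I_j\le(1-\varepsilon)\sum_jp_jI_j .$$

Lowering $d_j$ by one lowers $h$ by $I_j/n_j$. Since $h\ge e$ with equality at $p$, it lowers $F$ by at least as much. Hence $\sum_jd_j\nabla_jF(d)\ge\sum_jp_jI_j\ge\varepsilon$. ∎

### Proof of Lemma 4

The method is the sign-change criterion of Karlin and Novikoff [12], which we carry out directly. The case $n=1$ is trivial, so assume $N=\lfloor n/2\rfloor\ge1$.

Let $w(d)=\Pr(D=d)$. Thus $w(d)=2q_n(d)$ for $d<n/2$, $w(n/2)=q_n(n/2)$ for even $n$, and $w(N+1)=0$. Put $\sigma(d)=-\delta\,\partial_\delta\log w(d)$. By (1),
$$\sigma(d+1)-\sigma(d)=\delta\Big(\frac{n-d-1}{1+(n-d-1)m}-\frac d{1+dm}\Big),\qquad0\le d<N .$$
This is positive and decreasing in $d$, so $\sigma$ is increasing and concave.

The claim of the lemma is that $\sum_{d=0}^N\eta(d)\psi(d)\ge0$, where
$$\eta(d)=(\sigma(d)-d)\,w(d)+(d+1)\,w(d+1).$$

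*Step 1: $\sum\eta(d)=0$ and $\sum d\,\eta(d)\ge0$.* The first sum is $\mathbb E\sigma(D)=0$. The second is $\mathbb E[D(\sigma(D)-1)]$.

The product $D(n-D)$ counts pairs of draws with different colors, so its mean is $\binom n2/\delta$. Differentiating in $\delta$ gives $\mathbb E[D(n-D)(\sigma(D)-1)]=0$. Since $\sigma$ is increasing, there is $t\in[0,N]$ with $(d-t)(\sigma(d)-1)\ge0$ for all $d$. Then
$$(n-t)\,\mathbb E[D(\sigma(D)-1)]=\mathbb E[D(D-t)(\sigma(D)-1)]\ge0 .$$

*Step 2: $\eta(N)\le0$.* For either parity of $n$, (1) shows that $w(N)$ is a constant independent of $\delta$ times $\prod_{i<N}\frac{1+im}{2+(2i+1)m}$. Hence
$$\sigma(N)=\sum_{i=0}^{N-1}\frac{\delta}{(1+im)(2+(2i+1)m)}\le N .$$

*Step 3: the set $\{d:\eta(d)>0\}$ is an interval of integers.* Put
$$\ell(d)=1+(n-d-1)m,\qquad c(d)=\sigma(d)\ell(d)+n+(m-2)d .$$
For $d<N$, (1) gives $(d+1)q_n(d+1)/q_n(d)=(n-d)(1+dm)/\ell(d)$. Therefore
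$$\eta(d)\le w(d)\,c(d)/\ell(d),$$
with equality unless $n$ is even and $d=N-1$.

For $0<d<N$, the second difference of $c$ is
$$\ell(d)\big(\sigma(d+1)-2\sigma(d)+\sigma(d-1)\big)-m\big(\sigma(d+1)-\sigma(d-1)\big)\le0 .$$
So $\{d<N:c(d)>0\}$ is an interval. By Step 2, $\{\eta>0\}$ is this interval, possibly with the endpoint $N-1$ removed.

*Conclusion.* If $\{\eta>0\}$ is empty, then $\eta=0$ by Step 1. Otherwise it is $\{d_1,\dots,d_2\}$ with $d_2<N$. Let $\chi$ be the affine function that agrees with $\psi$ at $d_1$ and $d_2+1$. Its slope is non-negative. By concavity, $\psi\ge\chi$ between these two points and $\psi\le\chi$ outside them. Thus $\eta(\psi-\chi)\ge0$ everywhere, and Step 1 gives
$$\sum_d\eta(d)\psi(d)\ge\sum_d\eta(d)\chi(d)\ge0.\qquad∎$$
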